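# DISTRIBUTED LEARNING UNDER MARKOVIAN PARTICIPATION: A SHORT PROOF OF A CORRECTED CONVERGENCE BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When clients join a distributed learning process according to a Markov chain, some rounds have no participants. The main theorem of *Distributed Learning under Autonomous Client Participation* bounds the error of averaged stochastic gradient descent (SGD) in this setting. We show that the theorem is false for the uniform average and the step sizes used in its proof. We prove a corrected bound by telescoping a single potential function. It implies the original inequality, with the original constants, once the step size is small relative to the inverse mixing time. The correction is a factor linear in the mixing time, and this order is necessary. Finally, if empty rounds are left out of the average, the original inequality holds with an absolute mixing constant for every chain and every step size up to $1/L$.

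## 1 Introduction

In federated learning (McMahan et al., 2017), a server trains a model from the updates of whichever clients are available. Since availability is correlated over time, Rodio et al. (2023) and Sun et al. (2025) modeled it by a Markov chain. Anonymous (2026), henceforth *the source*, studied chains that can visit the empty set, in which case the model does not move. Its main result, Theorem 2, claims that for convex $L$-smooth objectives

$$\mathbb E[F(\bar\theta_T)-F(\theta^\star)]\le \frac{D^2}{\eta\rho T}+\frac{\eta\sigma^2}{\rho m}+\frac{c_0\tau}{\rho T}\Big(\eta\sigma^2+\frac L2D^2\Big). \tag{1}$$

Here $D$ is the initial distance to the optimum, $\eta$ is the step size and $\sigma^2$ is the gradient variance. The chain enters through its stationary participation probability $\rho$, effective sample size $m$, mixing time $\tau$, and an unspecified mixing constant $c_0$.

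The statement of that theorem fixes neither the average $\bar\theta_T$ nor the step size. Its proof uses the uniform average and any $\eta\le 1/(2L)$. **Under this reading (1) is false, so we cannot prove it as it stands.** We prove it after changing either one of these two choices:

- In Section 3.3, we keep the uniform average and prove a bound for all $\eta\le1/L$. It implies (1), with the same $c_0$, whenever $\eta\le 1/(2L\tau)$. The proof is one telescoping sum, and uses no delayed iterates and no a priori bound on the error.
- In Section 3.4, we disprove (1) within the source's model, at every fixed $\eta\le 1/L$.
- In Section 4, we average over non-empty rounds only, and prove (1) with $c_0=9$ for all $\eta\le 1/L$.

The main tool is the Poisson equation of a Markov chain, which is classical in stochastic approximation (Benveniste et al., 1990). Appendix A credits the ideas we use. The proofs, in Appendices B and C, rely on no result of the source.

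## 2 Problem Formulation

We use the homogeneous-data model of the source. The objective is $F(\theta)=\mathbb E_{\xi\sim\mathcal D}f(\theta,\xi)$. The active sets $S_0,S_1,\dots$ form an irreducible aperiodic Markov chain on the subsets of a finite set of clients. It has transition matrix $P$, stationary law $\pi$, and an arbitrary initial law. The source takes

$$P(S,S')=\prod_{i\in S'}p_i(S)\prod_{i\notin S'}(1-p_i(S)). \tag{2}$$

Our counterexample has this form, while our upper bounds do not require it.

The samples $\xi_i^{(r)}\sim\mathcal D$ are independent of each other and of the chain. From a fixed $\theta_0$, the server sets $\theta_{r+1}=\theta_r$ if $S_{r+1}=\emptyset$, and otherwise

$$\theta_{r+1}=\theta_r-\eta\widehat g_r,\qquad \widehat g_r=\frac1{|S_{r+1}|}\sum_{i\in S_{r+1}}g_i(\theta_r,\xi_i^{(r)}).$$

The uniform average is $\bar\theta_T=\frac1T\sum_{r=0}^{T-1}\theta_r$. We put $I(S)=1$ and $h(S)=1/|S|$ for $S\ne\emptyset$, and $I(\emptyset)=h(\emptyset)=0$.

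## 3 Convergence Analysis

### 3.1 Assumptions and One-Step Bounds

The three assumptions of the source are in force throughout.

**Assumption 1** (Objective). *$F$ is convex and $L$-smooth, with a minimizer $\theta^\star$.*

**Assumption 2** (Gradient Mean). *$\mathbb E_\xi\, g_i(\theta,\xi)=\nabla F(\theta)$.*

**Assumption 3** (Gradient Variance). *$\mathbb E_\xi\|g_i(\theta,\xi)-\nabla F(\theta)\|^2\le\sigma^2$.*

Write

$$D=\|\theta_0-\theta^\star\|,\qquad R_r=\frac{\|\theta_r-\theta^\star\|^2}{2\eta},\qquad \Delta_r=F(\theta_r)-F(\theta^\star).$$

Let $\mathbb E_r$ average over the samples $\xi_i^{(r)}$, with all earlier samples and the whole participation path held fixed. We need two textbook inequalities for SGD, which we prove in Appendix B.1.

**Lemma 1** (One-Step Bounds). *For $0<\eta\le1/L$,*

$$\mathbb E_rR_{r+1}\le R_r-I(S_{r+1})\Delta_r+\tfrac12\eta\sigma^2h(S_{r+1}), \tag{3}$$

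$$\mathbb E_r\Delta_{r+1}\le\Delta_r+\tfrac12L\eta^2\sigma^2h(S_{r+1}). \tag{4}$$

### 3.2 Participation Chain Properties

Let $d(r)=\max_S\|P^r(S,\cdot)-\pi\|_{TV}$. For a function $\phi$ on states, let $\pi\phi$ be its stationary mean and let $\operatorname{osc}\phi=\max\phi-\min\phi$. Our bounds involve four parameters, of which the first three are the source's $\tau_{\rm mix}$, $\rho_\pi$ and $m_{{\rm eff},\pi}$.

1. **Mixing Time:** $\tau=\min\{r\ge1:d(r)\le1/4\}$.
2. **Participation Probability:** $\rho=\pi I$.
3. **Effective Sample Size:** $m=\rho/(\pi h)$.
4. **Empty-Round Sensitivity:** $\varepsilon=\operatorname{osc}(PI)\le\max_SP(S,\emptyset)\le1$.

Any two rows of $P^\tau$ are within total variation distance $1/2$. Thus $P^\tau$ shrinks oscillations by at least half, and $P$ never increases them. Since $\pi P^k\phi=\pi\phi$, this gives

$$|P^k\phi-\pi\phi|\le\operatorname{osc}(P^k\phi)\le2^{-\lfloor k/\tau\rfloor}\operatorname{osc}\phi,\qquad\sum_{k\ge0}2^{-\lfloor k/\tau\rfloor}=2\tau. \tag{5}$$

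**The Mixing Constant.** We let $c_0$ be any number with $\sum_{r\ge1}d(r)\le c_0\tau$. The source takes a constant with $d(r)\le c_0e^{-r/\tau}$, and every such constant qualifies. By (5) applied to indicators, $c_0=2$ always qualifies.

### 3.3 Convergence Bound for the Uniform Average

**Theorem 1** (Corrected Dynamic Convergence Bound). *Let $0<\eta\le1/L$ and $C=\frac12+\eta L\varepsilon\tau$. For every $T\ge1$,*

$$\mathbb E[F(\bar\theta_T)-F(\theta^\star)]\le C\left(\frac{D^2}{\eta\rho T}+\frac{\eta\sigma^2}{m}+\frac{c_0\tau\eta\sigma^2}{\rho T}\right). \tag{6}$$

*In particular, (1) holds whenever $2\eta L\varepsilon\tau\le1$.*

Appendix B.2 contains the proof. By (3), the distance term $R_r$ pays for the error $\Delta_r$ only in non-empty rounds. We add a reserve $u(S_r)\Delta_r$, chosen so that the sum pays $\rho\Delta_r$ on average from every state.

The condition $2\eta L\varepsilon\tau\le1$ holds for every chain when $\eta\le1/(2L\tau)$. It holds on the source's whole range $\eta\le1/(2L)$ when $\varepsilon\tau\le1$. For instance, in the source's Case 1, where $N_u$ clients each join with a fixed probability $p_u$, we have $\varepsilon\le(1-p_u)^{N_u}$. Under static participation $\varepsilon=0$ and we may take $c_0=0$, which improves the source's Theorem 3 by a factor of two.

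### 3.4 Necessity of the Mixing Factor

Two steps in Appendix B.5 of the source are invalid. First, the conditional probability of a non-empty round is replaced by a lower bound on its mean, although it multiplies $\Delta_r$ and is correlated with it. Second, the argument uses $\mathbb E\Delta_r\le\Delta_0$, which can fail when noisy SGD starts at $\theta^\star$. The conclusion itself also fails.

**Proposition 1** (Counterexample). *Fix $0<\eta\le1/2$. For each integer $n\ge16$, there is a one-dimensional instance with $L=2$, $\sigma=1$ and $D=0$, and a chain (2) with all $p_i(S)\in(0,1)$, such that*

$$\rho\ge\tfrac14,\qquad m\ge\tfrac n{16},\qquad\tau\le n,\qquad d(r)\le e^{-r/\tau}\ \text{ for all } r\ge0, \tag{7}$$

*and yet*

$$\mathbb E[F(\bar\theta_T)-F(\theta^\star)]\ge2^{-15}\eta^4\quad\text{for all }T\ge2n. \tag{8}$$

Appendix B.3 gives the construction. With $c_0=1$ and $T\ge n^2$, the right side of (1) is at most $68\eta/n$, which contradicts (8) for large $n$. The contradiction persists as $T\to\infty$, so no choice of $c_0$ removes it.

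Letting $T\to\infty$ also shows that, on these instances, any factor replacing $C$ in (6) must be at least $2^{-19}\eta^3n\ge2^{-19}\eta^3\tau$. At a fixed step size, linear growth in $\tau$ is therefore necessary.

The example alternates between busy periods, with many clients, and quiet periods, with an occasional single client. The busy periods make $m$ large. However, each noisy iterate from a quiet period is repeated over many empty rounds, and the uniform average counts every repetition.

## 4 Extension to Active-Round Averaging

The counterexample suggests dropping the repetitions. Let $K=\sum_{r=1}^TI(S_r)$ be the number of non-empty rounds, and define

$$\widehat\theta_T=\frac1K\sum_{r=0}^{T-1}I(S_{r+1})\,\theta_r,$$

with $\widehat\theta_T=\theta_0$ if $K=0$. The iterates are unchanged, and the server can compute this average without knowing the chain.

**Theorem 2** (Active-Round Convergence Bound). *For every $0<\eta\le1/L$ and $T\ge1$,*

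$$\mathbb E[F(\widehat\theta_T)-F(\theta^\star)]\le\frac{D^2}{\eta\rho T}+\frac{\eta\sigma^2}{m}+\frac{9\tau}{\rho T}\Big(\eta\sigma^2+\frac L2D^2\Big). \tag{9}$$

We prove this in Appendix C. Since $\rho\le1$, it gives (1) for $\widehat\theta_T$ with $c_0=9$, on twice the source's range of step sizes. We have not optimized the constant $9$.

## 5 Conclusion

One potential function gives a correct convergence bound for uniformly averaged SGD under Markovian participation. The noise floor of this average can grow linearly with the mixing time, so (1) does not hold in general. It is restored by a smaller step size, or by averaging over non-empty rounds. As in the source's Theorem 2, the chain here does not depend on the model. Participation that reacts to the iterates is outside our analysis.

## A Related Work

**Markovian participation.** The model and the form of (1) are due to Anonymous (2026). We know of no other proof or correction of that bound. The closest earlier analysis is that of Rodio et al. (2023), who treat heterogeneous data and strongly convex losses on a compact domain. Like Duchi et al. (2012) and Even (2023), they handle correlation by comparing with a delayed iterate and bounding the intervening drift. Fixing the participation path first, as we do in Appendix C, follows Wang & Ji (2022).

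**Poisson equations and potentials.** Correcting a Lyapunov function by a solution of the Poisson equation is a classical idea (Benveniste et al., 1990; Kushner & Yin, 2003). Haque & Maguluri (2024) and Kar et al. (2026) use this equation for finite-time bounds, under a geometric drift condition and a Polyak–Łojasiewicz condition, respectively. They solve it at each parameter value and control the Lipschitz dependence of the solution on the parameter. Here one scalar equation suffices, and choosing a nonnegative solution lets (4) replace the Lipschitz estimates.

Our potential has the shape of that in Taylor & Bach (2019, Theorem 5), with their deterministic weight replaced by a function of the chain. Inequality (10) below is standard (Nesterov, 2004, Theorem 2.1.5), as is (5) (Levin & Peres, 2017, Chapter 4).

**Bias of constant-step methods.** Nonlinearity is known to bias averaged iterates (Dieuleveut et al., 2020), including under Markovian noise (Huo et al., 2024) and for nonsmooth update maps (Zhang et al., 2024). Our counterexample uses empty rounds to amplify this known effect.

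## B Convergence Analysis

### B.1 One-Step Bounds

**Lemma 1** (restated). *Inequalities (3) and (4) hold for $0<\eta\le1/L$.*

*Proof.* Both are equalities if $S_{r+1}=\emptyset$. Otherwise, put $g=\nabla F(\theta_r)$. Bounding $F(\theta^\star+\eta g)$ below by convexity at $\theta_r$ and above by smoothness at $\theta^\star$ gives

$$F(\theta_r)+\langle g,\theta^\star+\eta g-\theta_r\rangle\le F(\theta^\star)+\tfrac12L\eta^2\|g\|^2.$$

Since $\eta L\le1$, it follows that

$$\langle g,\theta_r-\theta^\star\rangle\ge\Delta_r+\tfrac\eta2\|g\|^2. \tag{10}$$

The clients' gradient errors are independent and centered, so $\mathbb E_r\widehat g_r=g$ and $\mathbb E_r\|\widehat g_r\|^2\le\|g\|^2+\sigma^2h(S_{r+1})$. Expanding the square and using smoothness give, respectively,

$$\mathbb E_rR_{r+1}\le R_r-\langle g,\theta_r-\theta^\star\rangle+\tfrac\eta2\big(\|g\|^2+\sigma^2h(S_{r+1})\big),$$

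$$\mathbb E_r\Delta_{r+1}\le\Delta_r-\eta\|g\|^2+\tfrac12L\eta^2\big(\|g\|^2+\sigma^2h(S_{r+1})\big).$$

Apply (10) to the first line and $\eta L\le1$ to the second. □

### B.2 Corrected Dynamic Convergence Bound

**Theorem 1** (restated). *For $0<\eta\le1/L$, inequality (6) holds with $C=\frac12+\eta L\varepsilon\tau$. It implies (1) when $C\le1$.*

*Proof.* By (5) with $\phi=PI$, the series $\sum_{k\ge1}(\rho-P^kI)$ converges to a function of oscillation at most $2\varepsilon\tau$. Subtract its minimum and call the result $u$. Shifting the series gives $u-Pu=\rho-PI$, so

$$0\le u\le2\varepsilon\tau,\qquad P(u-I)=u-\rho.$$

Define the potential

$$V_r=R_r+u(S_r)\Delta_r\ge0.$$

Adding $u(S_{r+1})$ times (4) to (3) gives

$$\mathbb E_rV_{r+1}\le R_r+(u-I)(S_{r+1})\,\Delta_r+C\eta\sigma^2h(S_{r+1}).$$

Given $(S_r,\theta_r)$, the set $S_{r+1}$ has law $P(S_r,\cdot)$, so the coefficient of $\Delta_r$ has conditional mean $u(S_r)-\rho$. Hence

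$$\mathbb EV_{r+1}\le\mathbb EV_r-\rho\,\mathbb E\Delta_r+C\eta\sigma^2\,\mathbb Eh(S_{r+1}).$$

We have $V_0\le CD^2/\eta$ because $\Delta_0\le LD^2/2$. We also have $\mathbb Eh(S_r)\le\rho/m+d(r)$ because $0\le h\le1$. Summing over $r<T$ therefore yields

$$\rho\sum_{r=0}^{T-1}\mathbb E\Delta_r\le C\left(\frac{D^2}{\eta}+\eta\sigma^2\Big(\frac{\rho T}{m}+c_0\tau\Big)\right).$$

Divide by $\rho T$ and use the convexity of $F$ to obtain (6). If $C\le1$, each term of (6) is at most the corresponding term of (1). □

### B.3 Counterexample

**Proposition 1** (restated). *For $0<\eta\le1/2$ and $n\ge16$, some instance with $L=2$, $\sigma=1$, $D=0$ and a strictly positive chain (2) satisfies (7) and (8).*

*Proof.* **Construction:** On $\mathbb R$, let

$$F(\theta)=\tfrac12\theta^2+\tfrac12\max(\theta,0)^2,\qquad f(\theta,\xi)=F(\theta)+\xi\theta,\qquad g_i=\partial_\theta f,$$

with $\xi$ uniform on $\{-1,1\}$ and $\theta_0=\theta^\star=0$. Assumptions 1–3 hold with $L=2$ and $\sigma=1$.

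There is a leader, client $0$, and there are followers $i=1,\dots,n$. Start from $S_0=\emptyset$ and set

$$\big(p_0(S),\,p_i(S)\big)=\begin{cases}(1/n,\ 1/n^2),&0\notin S,\\(1-3/n,\ 1/2),&0\in S.\end{cases}$$

**Chain Parameters:** The indicator $Z_r=\mathbf 1\{0\in S_r\}$ is a two-state chain. From any fixed initial state,

$$\mathbb P(Z_r=1)=\tfrac14+\big(Z_0-\tfrac14\big)\lambda^r,\qquad\lambda=1-\tfrac4n\ge\tfrac34.$$

Thus $\rho\ge1/4$. The set $S_r$ determines $Z_r$, and its law given the past depends only on $Z_{r-1}$. Therefore, for $r\ge1$,

$$\tfrac34\lambda^r\le d(r)\le\tfrac34\lambda^{r-1}\le\lambda^r.$$

The upper bound gives $d(n)\le e^{-4}$, so $\tau\le n$. The lower bound gives $\lambda^\tau\le1/3$, so $d(r)\le3^{-r/\tau}\le e^{-r/\tau}$.

If $0\notin S$, a union bound gives $Ph(S)\le PI(S)\le2/n$. If $0\in S$, the number of followers in the next round is $B\sim{\rm Bin}(n,1/2)$, and

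$$Ph(S)\le\mathbb E\frac2{1+B}\le\frac4{n+1}.$$

Hence $\rho/m=\pi Ph\le4/n$, so $m\ge n/16$. This proves (7).

**Bias of the Iterates:** Let $\mathbb E'$ denote expectation given the participation path. Since $F'(\theta)=\frac32\theta+\frac12|\theta|$, whenever $S_{r+1}\neq\emptyset$ we have

$$\mathbb E'\theta_{r+1}=\big(1-\tfrac32\eta\big)\mathbb E'\theta_r-\tfrac\eta2\,\mathbb E'|\theta_r|. \tag{11}$$

By induction, $\mathbb E'\theta_r\le0$ for every $r$ and every path. If $|S_s|=1$, then $\mathbb E'|\theta_s|\ge\eta$, because $|y+\eta|+|y-\eta|\ge2\eta$ for all $y$. So (11) gives $\mathbb E'\theta_r\le-\eta^2/2$ whenever the last two non-empty sets among $S_1,\dots,S_r$ are singletons.

For $r\ge n$, this happens if $Z_{r-n}=\dots=Z_r=0$ and rounds $r-n+1,\dots,r$ contain exactly two follower participations, in different rounds. That event has probability at least

$$\frac34\Big(1-\frac1n\Big)^n\cdot\binom n2\frac{n^2}{n^4}\cdot\Big(1-\frac1{n^2}\Big)^{n^2-2}\ge\frac34\cdot\frac13\cdot\frac{15}{32}\cdot\frac13>\frac1{32},$$

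where we used $(1-1/k)^k\ge1/3$ for $k\ge6$. Thus $\mathbb E\theta_r\le-\eta^2/64$ for $r\ge n$, and $\mathbb E\bar\theta_T\le-\eta^2/128$ for $T\ge2n$. Finally,

$$\mathbb EF(\bar\theta_T)\ge\tfrac12(\mathbb E\bar\theta_T)^2\ge2^{-15}\eta^4.\qquad\square$$

## C Extension to Active-Round Averaging

**Theorem 2** (restated). *Inequality (9) holds for $0<\eta\le1/L$.*

*Proof.* **Fixed Participation Path:** Let $\mathbb E'$ again denote expectation given the path, and put

$$X=\mathbb E'[F(\widehat\theta_T)-F(\theta^\star)],\qquad H=\sum_{r=1}^Th(S_r)\le K,\qquad M=\tfrac12(LD^2+\eta\sigma^2).$$

Summing (3) and using convexity gives

$$2KX\le D^2/\eta+\eta\sigma^2H. \tag{12}$$

We also have $X\le M$. If $\eta LK\ge1$, this follows from (12). If $\eta LK<1$, then (3) gives $\mathbb E'\|\theta_r-\theta^\star\|^2\le D^2+\eta^2\sigma^2K$ for all $r\le T$. Smoothness then gives $\mathbb E'\Delta_r\le M$, and convexity gives $X\le M$.

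With $\mu=\rho T$, the two bounds combine to

$$\mu X\le2KX+(\mu-2K)_+X\le D^2/\eta+\eta\sigma^2H+M(\mu-2K)_+. \tag{13}$$

**Averaging over the Path:** By (5), $\mathbb EH\le\mu/m+2\tau$ and $\mathbb EK\le\mu+2\tau$. We claim that

$$\mathbb E(\mu-2K)_+\le9\tau.$$

This is immediate if $\mu\le9\tau$, so suppose $\mu>9\tau$. Write $I_r=I(S_r)$. For $k\ge0$, conditioning on $S_r$ and using (5) gives

$$\big|\mathbb E[(I_r-\rho)(I_{r+k}-\rho)]\big|\le2^{-\lfloor k/\tau\rfloor}(\mathbb EI_r+\rho).$$

Summing over pairs of rounds,

$$\mathbb E(K-\mu)^2\le4\tau(\mathbb EK+\mu)\le8\tau\mu+8\tau^2\le9\tau\mu.$$

The claim follows because $\mu(\mu-2K)_+\le(K-\mu)^2$.

Taking expectations in (13), we obtain

$$\mathbb EX\le\frac{D^2}{\eta\mu}+\frac{\eta\sigma^2}{m}+\frac{\tau(2\eta\sigma^2+9M)}{\mu}.$$

Since $2\eta\sigma^2+9M\le9\big(\eta\sigma^2+\frac L2D^2\big)$, this proves (9). □
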